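\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathcal F}
\newcommand{\J}{\mathcal J}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Rset}{\hat R_{set}(\F_2,\theta)}
\newcommand{\Rratio}{\hat R_{ratio}(\F_2,\theta)}

\title{On the Existence of Scoring Systems in Large Rashomon Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

A large Rashomon set, meaning a large set of nearly optimal models, is often taken as evidence that a simple model can match a complex one. The theorems of Semenova, Rudin and Parr that support this view need a further hypothesis: the simple models must be a random sample of the hypothesis space, or must already come close to every member of the Rashomon set. We remove this hypothesis for convex losses and models with a linear output layer, and we determine how much simplicity the size of the set guarantees. Let the $d$ output coefficients be uniform on $[-M,M]$, where $M\ge2$ is an integer. If the Rashomon ratio is at least $(2M)^{-(r+1)}+e^{-t}$, then the Rashomon set contains a model with at most $r$ non-integer coefficients and at most $\frac{M}{M-1}(\sqrt{2dt/3}+6t)$ nonzero coefficients. The threshold $(2M)^{-(r+1)}$ is exact for every $d>r$, and the sparsity bound has the optimal leading constant for $1\ll t\ll d$. For $\sqrt{d(t+1)}\ll k\le d/2$, the set contains $\binom dk^{1-o(1)}$ models with at most $r$ non-integer coefficients and at most $(1+o(1))k$ nonzero integer ones. Their true risks obey a bound that involves the complexity of neither hypothesis space. We also show that convexity cannot be dropped.

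\section{Introduction}

A scoring system is a linear model with a few small integer coefficients \cite{slim}. It is easy to inspect, but fitting one is a hard discrete optimization problem. Semenova, Rudin and Parr \cite{srp} proposed a way to judge in advance whether such an effort will pay off. They consider the \emph{Rashomon set} of nearly optimal models in a complex space $\F_2$, and the \emph{Rashomon ratio}, the share of $\F_2$ that this set occupies. Their thesis is that a large ratio signals the presence of models from a simpler space $\F_1$. Their first example of such a pair is real-valued linear models and scoring systems. This paper addresses the following question: \emph{from the ratio alone, how simple a model can we promise, and how many such models?}

The main existence result of \cite{srp}, Theorem~7 there, assumes a $K$-Lipschitz loss and assumes that every model in the Rashomon set is within distance $\delta$ of $\F_1$. It produces one simple model for each point of a $2\delta$-packing of the set, and bounds generalization through the Rademacher complexity of $\F_1$. The argument places these models \emph{near} the Rashomon set, so in general it certifies their training loss only up to an extra $K\delta$. A companion result, Theorem~6 there, uses the ratio directly, but takes $\F_1$ to be a random sample from $\F_2$.

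Neither hypothesis fits scoring systems. They are far from a random sample, and as we check in Section~\ref{sec:one}, they cannot cover a large Rashomon set unless $\delta$ is comparable to the diameter of the whole space. We show that the conclusion holds anyway when the loss is convex, as the squared, logistic, hinge and exponential losses are. Our hypotheses and those of \cite{srp} are not nested. We assume a convex loss and a linear output layer, both of which are known before any data are seen, and we assume nothing about where the Rashomon set lies relative to $\F_1$.

The proof fixes the coefficients one at a time and tracks the relative volume of the remaining section of the Rashomon set. At each step, either some value multiplies this volume by at least $2M$, or we can choose between zero, which loses a second-order amount, and an integer that gains a first-order amount. A relative volume cannot exceed one, so few steps can bring a substantial gain, and all other coefficients can be set to zero.

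Our contributions are as follows. (i) We find the exact ratio above which the Rashomon set must contain a model with at most $r$ non-integer coefficients, and we show that this model can also be sparse (Theorem~\ref{th:one}). (ii) We prove a version of Theorem~7 of \cite{srp} with no covering assumption, no additional training loss, and an explicit count of the simple models (Theorem~\ref{th:many}). (iii) We give a procedure that finds a simple model with a number of loss evaluations polynomial in $d$, $M$ and $e^t$ (Theorem~\ref{th:find}). (iv) We prove matching lower bounds (Theorem~\ref{th:sharp}). (v) We show that for the 0-1 loss, sparsity is available at the price of doubling the error, and that this price is unavoidable (Theorem~\ref{th:01}).

\section{Related Work}

\paragraph{Rashomon sets:}
The Rashomon effect was named by Breiman \cite{breiman}. The covering argument of \cite{srp} remains the explanation given in later accounts \cite{amazing,occam} for why it yields simple models. The random-sample theorem was extended to infinite spaces in \cite{coupkova}. Semenova et al.\ \cite{path} and Boner et al.\ \cite{boner} study how noise raises Rashomon ratios and acts as a regularizer. Fox et al.\ \cite{fox} work with convex losses, as we do. They use the minimizer and the Hessian to test whether a given linear constraint can be met in an ellipsoid that equals or approximates the Rashomon set, and they argue that location and shape matter in addition to size. Our results identify what size guarantees for every location and every convex shape. We know of no earlier bound on the sparsity or integrality of a member of the Rashomon set in terms of the ratio alone.

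\paragraph{Sparsification and rounding:}
Maurey's sampling argument turns a given predictor into a sparse one at the cost of an additive error that depends on its $\ell_1$ norm; see \cite{sparsify}. Rounding a given predictor to integers also incurs an error \cite{rounding}. We do not start from a given predictor, and we never leave the Rashomon set.

\paragraph{Convex geometry:}
The closest antecedent of our method is the theorem of Banaszczyk and Szarek \cite{bs} that a closed convex set of Gaussian measure at least $1/2$ meets every translate of a lattice generated by sufficiently short vectors. We borrow from it the plan of passing to hyperplane sections one dimension at a time. We deal with sets of small measure, and we control the support of the resulting point. Partial coloring theorems \cite{giannopoulos,rothvoss} find points with many coordinates equal to $\pm1$ in large \emph{symmetric} convex sets, and sparse forms of Minkowski's theorem appear in \cite{fns}. Symmetry would make our existence question trivial, since the zero model would then be in the set. Reis and Rothvoss \cite{rr} study asymmetric convex subsets of the cube under the stronger assumption that all coordinate sections are large.

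\paragraph{Probabilistic tools:}
Our counting inequality is modeled on reverse hypercontractivity \cite{mossel} and, like it, is proved by induction on the dimension. Our generalization step is the usual PAC-Bayesian moment argument \cite{mcallester}. The new point is that its conclusion reaches the scoring systems, although they have prior probability zero. For the 0-1 loss we use a standard concentration form of Kleitman's diameter theorem \cite{kleitman,mcdiarmid}.

\section{Definitions and Notation}

The training set consists of $n$ independent draws $(x_i,y_i)$ from a distribution $\mathcal D$. For a finite, nonnegative loss $\phi$, the true and empirical risks are $L(f)=\E\,\phi(f(x),y)$ and $\hat L(f)=\frac1n\sum_i\phi(f(x_i),y_i)$. We call the loss \emph{convex} if $\phi(\cdot,y)$ is convex on $\mathbb R$ for every $y$. All functions are assumed jointly measurable, and logarithms are natural.

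Fix an integer $M\ge2$. The complex hypothesis space is
\[
\F_2=\Big\{f_{u,\omega}=\sum_{j=1}^d\omega_j\,\psi_j(\,\cdot\,;u)\ :\ u\in U,\ \omega\in[-M,M]^d\Big\},
\]
where we identify a model with its parameters. Under the prior, $u$ has an arbitrary distribution and $\omega$ is independent of $u$ and uniform. When $U$ is a single point the features $\psi_j$ are fixed, as in linear and generalized additive models. In general, $u$ may describe the trees of an ensemble or the hidden layers of a network, and the risk need not be convex in $u$.

Let $\hat L^*=\inf_{f\in\F_2}\hat L(f)$. As in \cite{srp}, the \emph{Rashomon set} with parameter $\theta\ge0$ is
\[
\Rset=\{f\in\F_2:\hat L(f)\le\hat L^*+\theta\},
\]
and the \emph{Rashomon ratio} $\Rratio$ is its prior probability.

For a vector $\omega$, let $\|\omega\|_0$ count the nonzero entries and let $\nu(\omega)$ count the non-integer entries. The \emph{integer support} is $J(\omega)=\{j:\omega_j\in\Z\setminus\{0\}\}$. The simple spaces are
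\[
\F_1(r,s)=\{f_{u,\omega}\in\F_2:\nu(\omega)\le r,\ \|\omega\|_0\le s\}.
\]
Thus $\F_1(0,s)$ consists of scoring systems with at most $s$ terms. For an ensemble or a network, $s$ bounds the number of trees or of units in the last hidden layer. We do not simplify the features themselves.

\begin{definition}[Large Rashomon set]
For an integer $r\ge0$ and a real $t>0$, the Rashomon set is \emph{$(r,t)$-large} if
\[
\Rratio\ \ge\ (2M)^{-(r+1)}+e^{-t}.
\]
\end{definition}

Any Rashomon set with ratio $\rho>0$ is $(r,t)$-large for $t=\log(2/\rho)$ and $r=\lfloor t/\log(2M)\rfloor$.

\section{Simple Models in Large Rashomon Sets: Existence and Generalization}

We ask three questions about a large Rashomon set. Does it contain a simple model? Does it contain many that generalize? Can we find one? The proofs are in Appendices~\ref{app:sections} and~\ref{app:existence}.

\subsection{The Ratio Alone Guarantees a Scoring System}\label{sec:one}

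\begin{theorem}[Existence of a sparse scoring system]\label{th:one}
For a convex loss, if $\Rset$ is $(r,t)$-large, then it contains a model from $\F_1(r,s(t))$, where
\[
s(t)=\frac{M}{M-1}\left(\sqrt{\frac{2dt}{3}}+6t\right).
\]
\end{theorem}

In particular, a ratio above $1/(2M)$ forces a model whose coefficients are all integers, whatever the dimension. If the ratio stays a fixed amount above $1/(2M)$, that model needs only $O(\sqrt d)$ terms. Table~\ref{tab:examples} gives numerical examples.

\begin{table}[ht]
\centering
\caption{Guarantees of Theorem~\ref{th:one} for $d=10{,}000$ coefficients in $[-10,10]$.}
\label{tab:examples}
\begin{tabular}{|c|c|c|}\hline
Rashomon ratio & Nonzero coefficients, at most & Non-integer coefficients, at most\\\hline
$10^{-1}$ & 177 & 0\\\hline
$10^{-6}$ & 437 & 4\\\hline
$10^{-39}$ & 1,489 & 29\\\hline
\end{tabular}
\end{table}

A covering argument cannot give this result. Suppose that the features are fixed and orthonormal, so that $L_2$ distance between models is Euclidean distance between coefficient vectors. If the ratio exceeds $e^{-d/8}$, then by Hoeffding's inequality the Rashomon set contains a model with at least $d/4$ coefficients of magnitude at least $M/2$. That model is at distance at least $M\sqrt{d/32}$ from every model with at most $d/8$ terms, while $\F_2$ has diameter $2M\sqrt d$. So a large Rashomon set contains sparse models even though they cover it very poorly.

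\subsection{There Are Many Simple Models, and They Generalize}

The next theorem is our counterpart of Theorem~7 of \cite{srp}.

\begin{theorem}[Existence of many simple models]\label{th:many}
Let the loss be convex and bounded by $b$ on $\F_2$, and let $\epsilon\in(0,1)$. With probability at least $1-\epsilon$ over the training data, the following holds for all $\theta,r,t$ for which $\Rset$ is $(r,t)$-large. Put $a=6\sqrt{d(t+1)}$. For every integer $k$ with $a\le k\le d/2$, the set $\Rset$ contains at least
\[
B=\binom dk^{1-\frac{3a}{2k}}
\]
models with these properties:
\begin{enumerate}
\item They belong to $\F_1(r,k+a+r)$ and have pairwise distinct integer supports.
\item Each of them satisfies $\displaystyle L(f)\le\hat L^*+\theta+b\sqrt{\frac{t+\log(4/\epsilon)}{n}}$.
\end{enumerate}
Without property 2, the statement holds for every data set and every convex loss.
\end{theorem}

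When $k/a\to\infty$, there are only $\binom dk^{1+o(1)}$ supports of size at most $k+a$ in total. The count is therefore optimal on a logarithmic scale. It comes from a finer statement, Proposition~\ref{prop:density}: a random set of indices with density $p\le1/2$ is, with probability at least $e^{-12t/p}$, the integer support of a model in the Rashomon set with at most $r$ non-integer coefficients.

The bound in property 2 contains no complexity measure of $\F_1$ or $\F_2$. It concerns the $B$ models whose existence is asserted, and their choice may depend on $\mathcal D$. For a simple model selected from the data, one can still use a uniform bound over $\F_1$, as in \cite{srp}.

\subsection{Finding a Simple Model}

The proof of Theorem~\ref{th:one} is greedy and tolerates sampling error.

\begin{theorem}[Finding a sparse scoring system]\label{th:find}
Let the features be fixed and the loss convex, and suppose that $\Rset$ is $(r,t)$-large. Given $r$, $t$ and $\epsilon$, a randomized algorithm returns a model in $\Rset\cap\F_1(r,s(t+1))$ with probability at least $1-\epsilon$. It accesses the data only by testing membership in $\Rset$, and the number of tests is polynomial in $d$, $M$, $e^t$ and $\log(1/\epsilon)$.
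\end{theorem}

For fixed $t$ and $M$ this is polynomial in $d$, whereas the number of candidate supports is $d^{\Theta(\sqrt d)}$.

\section{The Limits of What the Ratio Can Guarantee}

Could a finer argument extract simpler models from the same ratio? It could not, even for linear models with the loss used in support vector regression. The proofs for this section are in Appendix~\ref{app:limits}.

\begin{theorem}[The threshold and the sparsity constant are optimal]\label{th:sharp}
Fix $M\ge2$. Consider linear models $f_\omega(x)=\omega^Tx$, the loss $\max\{0,|f(x)-y|-1\}$, and $\theta=0$.
\begin{enumerate}
\item For $0\le r<d$ and every $\rho<(2M)^{-(r+1)}$, there is a data set whose Rashomon set has ratio greater than $\rho$ and is disjoint from $\F_1(r,d)$.
\item Let $\eta\in(0,1)$, let $t=t(d)$ satisfy $t\to\infty$ and $t/d\to0$, and put $r=\lfloor t/\log(2M)\rfloor$. For all large $d$, there is a data set whose Rashomon set is $(r,t)$-large and is disjoint from $\F_1(r,(1-\eta)s(t))$.
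\end{enumerate}
\end{theorem}

We next turn to convexity. Under the 0-1 loss, even a ratio close to $1/2$ does not allow a single coefficient to be removed without leaving the Rashomon set. A weaker guarantee survives.

\begin{theorem}[The 0-1 loss costs a factor of two]\label{th:01}
Let $y\in\{-1,1\}$ and $\phi(f(x),y)=\mathbf 1[yf(x)\le0]$.
\begin{enumerate}
\item If $\Rratio=\rho>0$, then some $f_{u,\omega}\in\F_2$ has $\|\omega\|_0\le\sqrt{2d\log(1/\rho)}$ and $\hat L(f_{u,\omega})\le2(\hat L^*+\theta)$.
\item For linear models, $d\ge2$ and $\eta>0$, there is a data set with $\hat L^*=1/4$ and $\hat R_{ratio}(\F_2,0)\ge1/2-\eta$ on which every model satisfies $\hat L(f_\omega)\ge(2-\|\omega\|_0/d)\,\hat L^*$.
\end{enumerate}
\end{theorem}

\section{Conclusion and Implications}

For convex losses and linear output layers, the thesis of \cite{srp} holds with no assumption about how the simple models are placed. Specifically: (1) each factor of $2M$ lost in the ratio costs one non-integer coefficient; (2) a ratio $\rho$ costs on the order of $\sqrt{d\log(1/\rho)}$ terms; and (3) above this level of sparsity, accurate simple models exist on a great many supports.

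A practitioner who has a lower bound on the ratio thus has a certificate that a scoring system of a known size matches the best model in $\F_2$ to within $\theta$. The sparsity guarantee is informative when $\log(1/\rho)$ is a small fraction of $d$. We have not studied how often real data meet this condition. By Theorem~\ref{th:sharp}, a substantially stronger certificate in that range must use more than the ratio and convexity, for example the location and curvature considered in \cite{fox}.

\appendix

\section{Fixing One Coefficient}\label{app:sections}

For $\beta\in[0,1]$, define
\[
G(\beta)=(1+\beta)e^{-\beta/M},\qquad
D(\beta)=\begin{cases}1-\beta^2/6-\beta^4/4,&\beta<1,\\ 0,&\beta=1.\end{cases}
\]
Since $M\ge2$, differentiation shows that $G$ is nondecreasing and concave on $[0,1]$. Also $G(0)=1$ and $G\le2$. The function $D$ is nonnegative and nonincreasing.

\subsection{Log-Concave Functions at the Integers}

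\begin{lemma}\label{lem:line}
Let $g:[-M,M]\to[0,\infty)$ be upper semicontinuous and log-concave, with average $1$ and maximum $m$.
\begin{enumerate}
\item For $h\in[0,1]$, the set $\{g\ge me^{-h}\}$ is a closed interval of length at least $2Mh/m$.
\item If $m<2M$, then there are $\beta\in[0,1]$ and a nonzero integer $z\in[-M,M]$ such that
\[
\max\{g(0),g(z)\}\ge G(\beta),\qquad \min\{g(0),g(z)\}\ge D(\beta).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $h\ge0$, the set $I(h)=\{g\ge me^{-h}\}$ is a nonempty closed interval. Let $W(h)\in[0,2M]$ be its length. For $\gamma\in[0,1]$, log-concavity gives
\[
\gamma I(h)+(1-\gamma)I(h')\subseteq I(\gamma h+(1-\gamma)h').
\]
Hence $W$ is concave, and $W(\gamma h)\ge\gamma W(h)$. Integrating $g$ over its level sets gives
\begin{equation}\label{eq:layer}
\int_0^\infty W(h)e^{-h}\,dh=\frac{2M}{m}.
\end{equation}
By Jensen's inequality, $W(1)\ge2M/m$. Part 1 follows from $W(h)\ge hW(1)$. For part 2 there are three cases.

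\textbf{Case $m=1$.} Then $g=1$ almost everywhere, and hence everywhere by upper semicontinuity. Take $\beta=0$ and $z=1$.

\textbf{Case $2\le m<2M$.} By part 1, $I(m/(2M))$ has length at least $1$, so it contains an integer $z_0$. The function $y\mapsto ye^{-y/(2M)}$ increases on $[0,2M]$, so
\[
g(z_0)\ge me^{-m/(2M)}\ge2e^{-1/M}=G(1).
\]
Take $\beta=1$, with $z=z_0$ if $z_0\ne0$ and $z=1$ otherwise.

\textbf{Case $1<m<2$.} Put $\beta=m-1$ and $H=\log\frac{1+\beta}{1-\beta}$, so that $2M/m=M(1+e^{-H})$. The range $h>H$ contributes at most $2Me^{-H}$ to \eqref{eq:layer}. Therefore
\[
\frac{1}{1-e^{-H}}\int_0^HW(h)e^{-h}\,dh\ge M.
\]
Jensen's inequality gives $W(\lambda)\ge M$, where
\[
\lambda=\frac{\int_0^Hhe^{-h}\,dh}{1-e^{-H}}=1-\frac{H}{e^H-1}.
\]
Since $e^H-1=2\beta/(1-\beta)$ and $H\ge2\beta+2\beta^3/3$, we have
\[
\lambda\le1-(1-\beta)\Big(1+\frac{\beta^2}{3}\Big)=\beta-\frac{\beta^2}{3}+\frac{\beta^3}{3}\le\beta.
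\]
The closed interval $I(\lambda)\subseteq[-M,M]$ has length at least $M\ge2$. It therefore contains $0$ and a nonzero integer. Using $\log(1+\beta)\ge\beta-\beta^2/2+\beta^3/3-\beta^4/4$, we find that throughout $I(\lambda)$,
\[
g\ge(1+\beta)e^{-\lambda}\ge e^{-\beta^2/6-\beta^4/4}\ge D(\beta).
\]
Finally, $W(\lambda/M)\ge W(\lambda)/M\ge1$. So $I(\lambda/M)\subseteq I(\lambda)$ contains an integer $z_0$, and
\[
g(z_0)\ge(1+\beta)e^{-\lambda/M}\ge G(\beta).
\]
Take $z=z_0$ if $z_0\ne0$. Otherwise take any nonzero integer in $I(\lambda)$.
\end{proof}

\subsection{A Potential for Partial Assignments}\label{app:potential}

Let $C\subseteq[-M,M]^d$ be compact and convex, fix an integer $r\ge0$, and write $C_r=\{\omega\in C:\nu(\omega)\le r\}$. A \emph{prefix} is a vector $v\in[-M,M]^i$ with $0\le i\le d$. Let $A(v)$ be the probability that a uniformly random completion of $v$ lies in $C$. For the empty prefix, $A(\varnothing)$ is the relative volume of $C$. For $i=d$, $A$ is the indicator of $C$. Define
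\[
\tau(v)=(2M)^{\nu(v)-r-1},\qquad P(v)=\max\{0,A(v)-\tau(v)\}\in[0,1].
\]
If $\omega$ has length $d$ and $P(\omega)>0$, then $A(\omega)=1$ and $\tau(\omega)<1$. Thus
\begin{equation}\label{eq:end}
P(\omega)>0\quad\Longrightarrow\quad\omega\in C_r.
\end{equation}

\begin{lemma}\label{lem:step}
Let $v$ be a prefix of length less than $d$ with $P(v)>0$. At least one of the following holds.
\begin{enumerate}
\item[(a)] Some $\xi\in[-M,M]$ satisfies $A(v,\xi)\ge2M A(v)$ and $P(v,\xi)\ge2M P(v)$.
\item[(b)] For some $\beta\in[0,1]$ and some nonzero integer $z\in[-M,M]$,
\[
\max\{P(v,0),P(v,z)\}\ge G(\beta)P(v),\qquad \min\{P(v,0),P(v,z)\}\ge D(\beta)P(v).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g(\xi)=A(v,\xi)/A(v)$. This function has average $1$ by Fubini's theorem. It is log-concave because marginals of log-concave functions are log-concave \cite{prekopa}. It is upper semicontinuous by the reverse Fatou lemma, since $C$ is closed. If $\max g\ge2M$, then (a) holds at a maximizer, because $\tau(v,\xi)\le2M\tau(v)$ for every $\xi$.

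Otherwise, let $\beta_0$ and $z$ be given by Lemma~\ref{lem:line}. Put $c=A(v)/P(v)\ge1$ and $\beta=\min\{1,c\beta_0\}$. For an integer $\xi$ we have $\tau(v,\xi)=\tau(v)$, and so
\[
\frac{P(v,\xi)}{P(v)}=\max\{0,\,1+c(g(\xi)-1)\}.
\]
If $\beta_0=0$, then (b) is immediate. If $\beta_0>0$, then $\beta_0\le\beta\le c\beta_0$, and concavity of $G$ gives
\[
G(\beta)-1\le\frac{\beta}{\beta_0}\,(G(\beta_0)-1)\le c\,(G(\beta_0)-1).
\]
This proves the bound on the maximum. The bound on the minimum is trivial if $\beta=1$. If $\beta<1$, then $\beta=c\beta_0$, and the bound follows from $c(\beta_0^2/6+\beta_0^4/4)\le\beta^2/6+\beta^4/4$.
\end{proof}

\section{Proofs for Existence Results}\label{app:existence}

\subsection{Proof of Theorem \ref{th:one}}\label{app:one}

\begin{proof}
For each $u$, the set $\{\omega\in[-M,M]^d:\hat L(f_{u,\omega})\le\hat L^*+\theta\}$ is compact and convex. The Rashomon ratio is the mean of its relative volume over $u$. Fix a value of $u$ at which the relative volume is at least this mean, and call the corresponding set $C$. In the notation of Appendix~\ref{app:potential}, $P(\varnothing)\ge e^{-t}$.

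\textbf{Greedy choice.} Define
\[
\alpha=\min\big\{1/2,\sqrt{6t/d}\big\},\qquad Q(v)=P(v)\,G(\alpha)^{-\|v\|_0}.
\]
We claim that every prefix $v$ of length less than $d$ with $P(v)>0$ has an extension satisfying
\begin{equation}\label{eq:greedy}
Q(v,\xi)\ge D(\alpha)\,Q(v).
\end{equation}
Apply Lemma~\ref{lem:step}. In case (a), the given $\xi$ has $Q(v,\xi)\ge Q(v)$, since $2M\ge G(\alpha)$. In case (b) with $\beta>\alpha$, one of $\xi=0$ and $\xi=z$ has $Q(v,\xi)\ge Q(v)$, since $G(\beta)\ge G(\alpha)$. In case (b) with $\beta\le\alpha$, take $\xi=0$ and use $D(\beta)\ge D(\alpha)$. This proves the claim.

After $d$ steps we reach a vector $\omega$ with
\begin{equation}\label{eq:final}
Q(\omega)\ge D(\alpha)^de^{-t}>0.
\end{equation}
By \eqref{eq:end}, $\omega\in C_r$. It remains to show that \eqref{eq:final} implies $\|\omega\|_0\le s(t)$.

\textbf{Size of the support.} Since $P(\omega)\le1$, inequality \eqref{eq:final} gives $\|\omega\|_0\log G(\alpha)\le t-d\log D(\alpha)$. Let $\kappa=M/(M-1)\le2$. Then
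\[
\log G(\alpha)\ge\frac{\alpha}{\kappa}-\frac{\alpha^2}{2}\ge\frac{\alpha(1-\alpha)}{\kappa}.
\]
Since $\alpha\le1/2$, the number $y=1-D(\alpha)$ is at most $\alpha^2/4$. Using $-\log(1-y)\le y+y^2$, and then $d\alpha^2\le6t$, we obtain
\begin{equation}\label{eq:loss}
-d\log D(\alpha)\le\frac{d\alpha^2}{6}+\frac{d\alpha^4}{3}\le\frac{3t}{2}.
\end{equation}
The first inequality in \eqref{eq:loss} yields
\[
\frac{\|\omega\|_0}{\kappa}\le\frac{t+d\alpha^2/6+d\alpha^4/3}{\alpha(1-\alpha)}.
\]
If $t\le d/24$, then $\alpha=\sqrt{6t/d}$, and the right side equals
\[
\frac{2t}{\alpha}\cdot\frac{1+\alpha^2}{1-\alpha}\le\frac{2t}{\alpha}(1+3\alpha)=\sqrt{\frac{2dt}{3}}+6t.
\]
If $t>d/24$, then $\alpha=1/2$, and the right side equals $4t+d/12+d/6\le6t+\sqrt{2dt/3}$.
\end{proof}

\subsection{Proof of Theorem \ref{th:many} via Proposition \ref{prop:density}}

Write $\mu_p$ for the law of a random subset of a given index set that includes each index independently with probability $p$.

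\begin{proposition}[Density of integer supports]\label{prop:density}
Let $C\subseteq[-M,M]^d$ be compact and convex, with relative volume at least $(2M)^{-(r+1)}+e^{-t}$. Let $\J=\{J(\omega):\omega\in C_r\}$. Then $\mu_p(\J)\ge e^{-12t/p}$ for every $p\in(0,1/2]$.
\end{proposition}

\begin{proof}
Put $q=12/p$. We first check that
\begin{equation}\label{eq:twopoint}
p\,G(\beta)^q+(1-p)D(\beta)^q\ge1\qquad\text{for all }\beta\in[0,1].
\end{equation}
We have $\log G(\beta)\ge\beta(\log2-1/2)\ge0.19\beta$. For $\beta=1$, the first term of \eqref{eq:twopoint} is therefore at least $0.19pq>1$. For $\beta<1$, we use $e^y\ge1+y^2$ for $y\ge0$, the bound $D(\beta)\ge1-5\beta^2/12$, and Bernoulli's inequality. The left side of \eqref{eq:twopoint} is then at least
\[
p\,(1+0.0361q^2\beta^2)+(1-p)\Big(1-\frac{5q\beta^2}{12}\Big)\ge1+q\beta^2\Big(0.4332-\frac5{12}\Big)\ge1.
\]

For a prefix $v$ of length $i$, let $\J(v)$ be the family of sets $J(\omega)\cap\{i+1,\dots,d\}$, where $\omega$ ranges over the members of $C_r$ that extend $v$. Let $V(v)$ be its $\mu_p$-measure on the index set $\{i+1,\dots,d\}$. We prove $V(v)\ge P(v)^q$ by downward induction on $i$. For $i=d$ this follows from \eqref{eq:end} and $P\le1$. For $i<d$ we may assume $P(v)>0$ and apply Lemma~\ref{lem:step}.

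In case (a), the value $\xi$ determines whether index $i+1$ belongs to the integer support. Each of the two outcomes has probability at least $p$ under $\mu_p$. Hence
\[
V(v)\ge p\,V(v,\xi)\ge p\,(2M)^qP(v)^q\ge P(v)^q.
\]
In case (b), the integer supports of extensions of $(v,0)$ omit $i+1$, and those of extensions of $(v,z)$ include it. Hence
\[
V(v)\ge(1-p)P(v,0)^q+p\,P(v,z)^q\ge\big[p\,G(\beta)^q+(1-p)D(\beta)^q\big]P(v)^q\ge P(v)^q.
\]
The middle step uses $p\le1-p$: the weighted sum is smallest when the larger value receives the weight $p$. This completes the induction, and $\mu_p(\J)=V(\varnothing)\ge P(\varnothing)^q\ge e^{-qt}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:many}]
\textbf{Generalization.} Put $Y(f)=\exp\big(n\max\{0,L(f)-\hat L(f)\}^2/b^2\big)$. For fixed $f$, Hoeffding's inequality gives $\Pr[Y(f)>y]\le y^{-2}$ for $y\ge1$, so $\E Y(f)\le2$. By Fubini's theorem and Markov's inequality, with probability at least $1-\epsilon$ the prior mean of $Y$ is at most $2/\epsilon$. This event does not depend on $\theta$, $r$ or $t$, and we assume that it occurs.

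Let $\Delta=b\sqrt{(t+\log(4/\epsilon))/n}$. By Markov's inequality again, the models with $L-\hat L>\Delta$ have prior probability at most $(2/\epsilon)e^{-n\Delta^2/b^2}=e^{-t}/2$. Thus the set
\[
\{f\in\Rset:L(f)\le\hat L^*+\theta+\Delta\}
\]
has prior probability at least $(2M)^{-(r+1)}+e^{-t}/2$. For fixed $u$, the true risk is convex in $\omega$, and it is continuous by bounded convergence. So for some $u$, the section $C$ of this set is compact and convex and has relative volume at least $(2M)^{-(r+1)}+e^{-(t+\log2)}$. Every model in this section has property 2. If property 2 is not required, take $C$ as in Appendix~\ref{app:one} instead.

\textbf{Counting.} Take $p=k/d$. Proposition~\ref{prop:density} gives $\mu_p(\J)\ge e^{-12(t+\log2)/p}$. Since $a\le k$, Chernoff's bound shows that the sets whose size differs from $k$ by more than $a$ have measure at most
\[
2e^{-a^2/(3k)}=2e^{-12(t+1)/p}.
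\]
Let $\J'$ consist of the members of $\J$ with size in $[k-a,k+a]$. Because $e^{12(1-\log2)/p}\ge3$,
\[
\mu_p(\J')\ge e^{-12(t+1)/p}=e^{-a^2/(3k)}\ge e^{-a/3}\ge p^{a/2},
\]
where the last step uses $p\le1/2<e^{-2/3}$. Each member of $\J'$ has measure at most
\[
p^{k-a}(1-p)^{d-k+a}\le p^{-a}\,p^k(1-p)^{d-k}\le p^{-a}\binom dk^{-1}.
\]
Therefore $|\J'|\ge\binom dk\,p^{3a/2}$. This is at least $B$, since $\binom dk\ge p^{-k}$. For each member of $\J'$, choose a vector in $C_r$ with that integer support. It has at most $k+a+r$ nonzero entries.
\end{proof}

\subsection{Proof of Theorem \ref{th:find}}

\begin{proof}
Let $C$ be the set of coefficient vectors of the Rashomon set. Put $t'=t+1$, define $\alpha$ and $Q$ as in Appendix~\ref{app:one} with $t'$ in place of $t$, and write $D=D(\alpha)$. Set
\[
\eta=\frac{e^{-5t'/2}}{3d},\qquad N=\lceil\eta^{-2}\rceil,\qquad X=[-M,M]\cap N^{-1}\Z.
\]
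The algorithm starts from the empty prefix and runs for $d$ rounds. At the prefix $v$, it estimates $A(v,\xi)$ for each $\xi\in X$ from $O(\eta^{-2}\log(d|X|/\epsilon))$ fresh uniform completions. It then appends the $\xi$ with the largest resulting estimate of $Q(v,\xi)$. The total number of tests is polynomial as claimed. By Hoeffding's inequality and a union bound, with probability at least $1-\epsilon$ all estimates of $A$, and hence of $Q$, have error at most $\eta$. Assume this event.

We show by induction that after $i$ rounds $Q(v)\ge D^ie^{-t}-3i\eta$. By \eqref{eq:loss}, $D^de^{-t'}\ge e^{-5t'/2}$, so for $i\le d$,
\begin{equation}\label{eq:margin}
D^ie^{-t}-3i\eta\ \ge\ 2D^de^{-t'}-e^{-5t'/2}\ \ge\ D^de^{-t'}\ \ge\ \eta.
\end{equation}
Selecting by estimates loses at most $2\eta$. It thus suffices to exhibit $\xi\in X$ with $Q(v,\xi)\ge DQ(v)-\eta$.

In case (b) of Lemma~\ref{lem:step}, the value used in \eqref{eq:greedy} is an integer, so it lies in $X$. In case (a), \eqref{eq:margin} gives $A(v)\ge Q(v)\ge\eta$, so the function $A(v,\cdot)/A(v)$ has maximum at most $1/\eta$. Part 1 of Lemma~\ref{lem:line} with $h=\eta$ gives a closed interval of length at least $\eta^2$ on which
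\[
A(v,\xi)\ge e^{-\eta}\max A(v,\cdot)\ge\max A(v,\cdot)-\eta\ge2MA(v)-\eta.
\]
This interval contains some $\xi\in X$. For that value $P(v,\xi)\ge2MP(v)-\eta$, and so $Q(v,\xi)\ge Q(v)-\eta$. This completes the induction.

By \eqref{eq:margin}, the output satisfies \eqref{eq:final} with $t'$ in place of $t$. It therefore lies in $C_r$ and has at most $s(t')$ nonzero entries.
\end{proof}

\section{Proofs for the Limits}\label{app:limits}

\subsection{Proof of Theorem \ref{th:sharp}}

\begin{proof}
A model has zero loss on $(x,y)$ exactly when $y-1\le\omega^Tx\le y+1$. Every closed slab of positive width has this form. Hence any nonempty intersection of the cube with finitely many such slabs is the Rashomon set of a data set at $\theta=0$.

\textbf{Part 1.} For small $\gamma>0$, take $C=[\gamma,1-\gamma]^{r+1}\times[-M,M]^{d-r-1}$. Each of its points has at least $r+1$ non-integer entries. Its relative volume tends to $(2M)^{-(r+1)}$ as $\gamma\to0$.

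\textbf{Part 2.} Put $T=(1-\eta/2)M\sqrt{2dt/3}$ and take
\[
C=\Big\{\omega:\ |\omega_j|\le M(1-1/d)\text{ for all }j,\quad T\le\sum_j\omega_j\le Md\Big\}.
\]
With $U_1,\dots,U_d$ independent and uniform on $[-1,1]$, the relative volume of $C$ is
\[
(1-1/d)^d\,\Pr\Big[\sum_jU_j\ge\zeta\sqrt{d/3}\Big],\qquad \zeta=\frac{(1-\eta/2)\sqrt{2t}}{1-1/d}.
\]
The moderate deviation theorem \cite[Section 3.7]{dz} states that this probability is $\exp(-(1+o(1))\zeta^2/2)$ when $\zeta\to\infty$ and $\zeta=o(\sqrt d)$. The relative volume is thus $\exp(-(1+o(1))(1-\eta/2)^2t)$, which exceeds $2e^{-t}$ for large $d$. Since $(2M)^{-(r+1)}<e^{-t}$, the Rashomon set is $(r,t)$-large.

An integer entry of a point of $C$ is at most $M-1$. So every $\omega\in C_r$ satisfies $T\le(M-1)|J(\omega)|+Mr$. As $r\le t=o(\sqrt{dt})$, for large $d$ we get
\[
\|\omega\|_0\ge|J(\omega)|\ge\frac{T-Mr}{M-1}=(1-\eta/2-o(1))\,s(t)>(1-\eta)s(t).\qedhere
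\]
\end{proof}

The same example shows that the exponent in Proposition~\ref{prop:density} is optimal up to its constant. With $\eta=1/2$ and $p=\sqrt{t/(24d)}$, every member of $\J$ has size at least $\sqrt{dt/6}=2pd$. Chernoff's bound then gives $\mu_p(\J)\le e^{-pd/3}=e^{-t/(72p)}$.

\subsection{Proof of Theorem \ref{th:01}}

\begin{proof}
\textbf{Part 1.} For $\sigma\in\{-1,1\}^d$, write $\sigma\omega$ for the coordinatewise product. The prior is invariant under $\omega\mapsto\sigma\omega$. By averaging, there is a pair $(u,\omega)$ for which
\[
\Sigma=\{\sigma:f_{u,\sigma\omega}\in\Rset\}
\]
has density at least $\rho$ in $\{-1,1\}^d$. Let $Z(\sigma)$ be the Hamming distance from $\sigma$ to $\Sigma$, and let $H$ be the minimum of $Z$ over $-\Sigma$.

For uniform $\sigma$ and $y\ge0$, the bounded differences inequality \cite{mcdiarmid} bounds each of $\Pr[Z\ge\E Z+y]$ and $\Pr[Z\le\E Z-y]$ by $e^{-2y^2/d}$. The events $Z=0$ and $Z\ge H$ both have probability at least $\rho$. So $\E Z$ and $H-\E Z$ are both at most $\sqrt{d\log(1/\rho)/2}$, and $H\le\sqrt{2d\log(1/\rho)}$.

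By the definition of $H$, there are $\sigma,\sigma'\in\Sigma$ that agree in only $H$ coordinates. The average of $f_{u,\sigma\omega}$ and $f_{u,\sigma'\omega}$ lies in $\F_2$ and has at most $H$ nonzero coefficients. It is correct wherever both models are correct, so its empirical risk is at most $2(\hat L^*+\theta)$.

\textbf{Part 2.} Let $e_1,\dots,e_d$ be the standard basis and let $\gamma\in(0,1)$. Take $4(d-1)$ examples. Half of them have $yx=e_1$. The others form the pairs $yx=-\gamma e_1\pm e_j$ for $j=2,\dots,d$.

If $\omega_1\le0$, then $\hat L(f_\omega)\ge1/2$. If $\omega_1>0$, the first half of the examples are classified correctly. Pair $j$ then contributes one error if $|\omega_j|>\gamma\omega_1$, and two errors otherwise. Thus $\hat L^*=1/4$, and for $\omega_1>0$,
\[
\hat L(f_\omega)\ge\frac{(d-1)+(d-\|\omega\|_0)}{4(d-1)}\ge\Big(2-\frac{\|\omega\|_0}{d}\Big)\hat L^*.
\]
The minimum is attained whenever $\omega_1>0$ and $|\omega_j|>\gamma M$ for all $j\ge2$. So the ratio at $\theta=0$ is at least $(1-\gamma)^{d-1}/2$, which exceeds $1/2-\eta$ for small $\gamma$.
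\end{proof}

\end{document}
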